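\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\underline{X}}
\newcommand{\Xj}{X^{(j)}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A sharp condition for the GMM efficiency bound under seemingly unrelated conditional moment restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For conditional moment restrictions with different conditioning variables, Hristache and Patilea (2011) identify the semiparametric information with the limit of the GMM informations given by a growing list of instruments. Their argument needs the residuals of the equations to be uniformly non-collinear. We determine how much collinearity the formula tolerates. It holds whenever an index $K$, essentially the square root of a conditional variance inflation factor, satisfies $\int_1^\infty x^{-2}\log\{1/P(K>x)\}\,dx=\infty$. Every tail bound that violates this condition is compatible with a model, with bounded residuals, in which an unbiased and regular sample mean beats the GMM bound by an arbitrary factor. Collinearity needs no restriction when the residuals are jointly exogenous with bounded kurtosis. We also disprove the conjectured extension of the formula to models with unknown functions, and prove a corrected version.
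\end{abstract}

\section{The model}

Systems of regressions with equation-specific covariates, panels with feedback and regressions with missing data all lead to several moment equations, each with its own conditioning variables. This paper asks when unconditional moments built from instruments recover all the information in such a system.

We observe independent copies of $Z\in\mathcal{Z}\subset\mathbb{R}^q$. Let $X^{(1)},\dots,X^{(J)}$ be subvectors of $Z$, and let $g_j:\mathcal{Z}\times\Theta\to\mathbb{R}^{p_j}$ be known functions. The model consists of the laws $P$ on $\mathcal{Z}$ such that, for some $\theta\in\Theta$,
\begin{equation}\label{model}
E_P[g_j(Z,\theta)\mid\Xj]=0\quad\text{a.s.},\qquad j=1,\dots,J.
\end{equation}
The true pair is $(P_0,\theta_0)$. The set $\Theta$ lies in a normed space, so $\theta$ may contain unknown functions. The main case is $\Theta\subset\mathbb{R}^d$.

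For a single conditioning vector, Chamberlain (1987) showed that the GMM estimators of Hansen (1982), with suitable instruments, reach the semiparametric bound. Newey (2004) explained results of this kind by a spanning condition. Nested conditioning sets were treated by Chamberlain (1992) and, with unknown functions, by Ai and Chen (2012). Ackerberg, Chen, Hahn and Liao (2014) allow non-nested sets when the conditional restrictions exactly identify nuisance functions. Chen and Santos (2018) describe the tangent space of general models of the form (\ref{model}) under high-level regularity conditions, which Arga\~naraz and Escanciano (2024) also adopt.

The closest work is Hristache and Patilea (2011), HP hereafter. A journal version appeared in 2016; our comparisons refer to the 2011 text. Their Theorem 1 states that
\begin{equation}\label{HP}
I_{\theta_0}=\lim_{k\to\infty}I^{(k)}_{\theta_0},
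\end{equation}
where $I_{\theta_0}$ is the information in (\ref{model}) and $I^{(k)}_{\theta_0}$ is the information in the first $k$ members of a complete list of unconditional moments. HP point out that the difficulty is to approximate the candidate nuisance scores by bounded ones while keeping all $J$ constraints. They do so under their Assumption T and with bounded conditional variances. Together these force the residual of each equation to stay uniformly away from the span of the others. This excludes simple Gaussian examples, such as the one in Section \ref{sec:panel}.

We replace the uniform requirement by an integral condition on the tail of a collinearity index, and we prove that no weaker condition on that tail suffices. Beyond the threshold, (\ref{HP}) itself can fail, by an arbitrarily large factor. To our knowledge both the threshold and the failure are new. There are analogues in analysis. Smooth functions need not be dense in a weighted Sobolev space (Zhikov, 1998), and density is restored by growth conditions on the moments of the weight (Zhikov and Surnachev, 2016). A divergent integral of the same shape as ours governs mappings of finite distortion (Kauhanen, Koskela, Mal\'y, Onninen and Zhong, 2003). Our proofs do not rely on these results.

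Section \ref{sec:main} gives the efficiency bound. Section \ref{sec:sharp} shows that the condition is sharp. Section \ref{sec:app} treats a panel model and HP's conjecture on unknown functions. The Appendix contains the proofs of the lemmas, the list of assumptions and the comparison with Assumption T.

\section{The main results}\label{sec:main}

Expectations and $L^r$ spaces refer to $P_0$ unless another law is indicated. We write $\|\cdot\|$ for the $L^2$ norm, $|\cdot|$ for the Euclidean norm, $L^2_0$ for the centered functions in $L^2$, and $\Pi$ for orthogonal projection. The Moore--Penrose inverse of $A$ is $A^-$. Let $\X$ collect all the conditioning variables. Put $g_j=g_j(Z,\theta_0)$ and $g=(g_1',\dots,g_J')'$, and assume $E|g|^2<\infty$ throughout.

An \emph{instrument} for equation $j$ is any measurable $\mathbb{R}^{p_j}$-valued function $a_j=a_j(\Xj)$. Define
\begin{align*}
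\cH&=\overline{\mathrm{lin}}\,\{a_j'g_j:\ 1\le j\le J,\ a_j'g_j\in L^2\}\subset L^2_0,\\
\cN&=\cH^\perp=\{s\in L^2:\ E[g_js\mid\Xj]=0,\ 1\le j\le J\}.
\end{align*}

A \emph{regular path} is a family $(P_t,\theta_t)$, $0\le t<t_0$, that satisfies (\ref{model}) and has the following properties: $P_t$ is differentiable in quadratic mean at $P_0$ with some score $s$; $\theta_t=\theta_0+tu+o(t)$ for some $u$; and $E_{P_t}|g(Z,\theta_t)|^2$ is bounded as $t\downarrow0$. The last property is automatic when $g(\cdot,\cdot)$ is bounded.

Let $\cL$ be the linear span of the pairs $(s,u)$ given by regular paths. The nuisance tangent space $\cT_0$ is the closure of $\{s:(s,0)\in\cL\}$. The information in the direction $u$ is
\[
I(u)=\inf\{\|s\|^2:(s,u)\in\cL\},\qquad\inf\emptyset=\infty.
\]
Thus $I(u)=\|s-\Pi(s\mid\cT_0)\|^2$ for any $(s,u)\in\cL$. If $\Theta\subset\mathbb{R}^d$ and $I$ is finite, then $I(u)=u'I_{\theta_0}u$, with $I_{\theta_0}$ the variance of the efficient score; see van der Vaart (1998, Chapter 25).

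\subsection{A general lemma}

Let $V_j=E[g_jg_j'\mid\Xj]$ and $\Omega=E[gg'\mid\X]$. Regress $g_j$ on the other residuals, conditionally on $\X$, and let $\Lambda_j$ be the conditional second moment of what is left. Equivalently,
\[
b'\Lambda_jb=\min\{c'\Omega c:\ c=(c_1',\dots,c_J')',\ c_j=b\}.
\]
Put $R_j=E[\Lambda_j\mid\Xj]$ and $\bar g_j=(V_j^-)^{1/2}g_j$. Note that $R_j\le V_j$ and $g_j=V_j^{1/2}\bar g_j$ a.s. Define
\[
\kappa_j=\inf\{x\ge1:V_j\le x^2R_j\},\qquad
\ell_j=1+E\big[|\bar g_j|^2(\log^+|\bar g_j|)^2\mid\Xj\big]^{1/2}.
\]
Both are functions of $\Xj$ with values in $[1,\infty]$. They do not change when $g_j$ is multiplied by an invertible matrix function of $\Xj$. The quantity $\kappa_j^2$ is a conditional variance inflation factor. The factor $\ell_j$ is bounded as soon as $\bar g_j$ has a bounded conditional moment of some order above two.

For a constant $\kappa_0\ge1$, the collinearity index is
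\[
K=\max_jK_j,\qquad K_j=\begin{cases}\kappa_j\ell_j&\text{if }\kappa_j>\kappa_0,\\0&\text{otherwise.}\end{cases}
\]
Our Assumption C is that, for some $\kappa_0$,
\begin{equation}\label{C}
\int_1^\infty\log\frac{1}{P_0(K>x)}\,\frac{dx}{x^2}=\infty,
\end{equation}
where $\log(1/0)=\infty$. It holds when the $\kappa_j$ are bounded, whatever the $\ell_j$. It also holds when $K$ has an exponential moment.

\begin{lemma}\label{key}
Under Assumption C:
\begin{enumerate}
\item[(i)] if $a_1,\dots,a_J$ are instruments and $m=\sum_ja_j'g_j\in L^2$, then $m\in\cH$, even when the summands are not in $L^2$;
\item[(ii)] the bounded functions in $\cN$ are dense in $\cN$.
\end{enumerate}
\end{lemma}

The proof is in the Appendix. HP truncate a score and then correct it explicitly, which requires a bounded correction. We argue by duality and add up the errors made at all dyadic truncation levels. Weighted by the reciprocals of quantiles of $K$, these errors are summable, while (\ref{C}) says that the weights are not.

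\subsection{Efficiency bound}

Under the smoothness Assumption D of the Appendix, every $(s,u)\in\cL$ satisfies
\begin{equation}\label{score}
E[g_js\mid\Xj]=-D_ju,\qquad j=1,\dots,J,
\end{equation}
where $D_j$ is the derivative of $\theta\mapsto E[g_j(Z,\theta)\mid\Xj]$ at $\theta_0$. This standard identity is checked in Section \ref{sec:ass}.

Take any sequence of moment functions $f_i=w_i(X^{(j_i)})'g_{j_i}\in L^2$ whose span is dense in $\cH$. The list used by HP has this property when the $V_j$ are bounded. The GMM information of the first $k$ moments is
\begin{gather*}
I^{(k)}(u)=d_k(u)'\Sigma_k^-d_k(u),\\
d_k(u)=\big(E[w_i'D_{j_i}u]\big)_{i\le k},\qquad\Sigma_k=\big(E[f_if_l]\big)_{i,l\le k}.
\end{gather*}
For $(s,u)\in\cL$, (\ref{score}) gives $d_k(u)=-(E[f_is])_{i\le k}$. Hence
\begin{equation}\label{proj}
I^{(k)}(u)=\|\Pi(s\mid\mathrm{lin}\{f_1,\dots,f_k\})\|^2\ \uparrow\ \|\Pi(s\mid\cH)\|^2.
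\end{equation}
In particular, the limit never exceeds $I(u)$.

The theorem below holds under either of two hypotheses. One is Assumption C. The other, Assumption EX, asks that $E[g\mid\X]=0$ under $P_0$, with finite fourth moments and bounded conditional kurtosis.

\begin{theorem}\label{main}
Suppose that Assumption D holds, together with Assumption C or Assumption EX. Then $\cT_0=\cN\cap L^2_0$, and
\[
I(u)=\lim_{k\to\infty}I^{(k)}(u)\qquad\text{for every $u$ with }I(u)<\infty.
\]
In particular, (\ref{HP}) holds whenever $\Theta\subset\mathbb{R}^d$ and the information is finite.
\end{theorem}

\begin{proof}
If $\cT_0=\cN\cap L^2_0$, then $s-\Pi(s\mid\cT_0)=\Pi(s\mid\cH)$ for all $s\in L^2_0$, and the formula follows from (\ref{proj}). The inclusion $\cT_0\subset\cN\cap L^2_0$ follows from (\ref{score}). So it remains to show that $s-Es\in\cT_0$ for every $s\in\cN$.

Constants belong to $\cN$. If $s\in\cN$ is bounded, the laws $\{1+t(s-Es)\}P_0$ therefore satisfy (\ref{model}) at $\theta_0$. They form a regular path with score $s-Es$. Consequently
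\begin{equation}\label{bdd}
s-Es\in\cT_0\quad\text{for every $s$ in the $L^2$ closure of }\cN\cap L^\infty.
\end{equation}
Under Assumption C, Lemma \ref{key}(ii) ends the proof.

Now suppose Assumption EX. Put $\bar g=(\Omega^-)^{1/2}g$, and choose a constant $r$ with $E[|\bar g|^4\mid\X]\le r^2/2$. The matrix $E[\bar g\bar g'\mid\X]$ is the projection onto the range of $\Omega$, and $E[|\bar g|^2\one\{|\bar g|>r\}\mid\X]\le1/2$. So
\[
\Gamma=E[\bar g\bar g'\one\{|\bar g|\le r\}\mid\X]
\]
has the same range, and its eigenvalues there are at least $1/2$. For $s\in\cN$ define
\[
v=E[\bar gs\mid\X],\qquad f=v'\Gamma^-\bar g\,\one\{|\bar g|\le r\},\qquad F=2r|v|.
\]
Then $|f|\le F\in L^2$ and $E[g(s-f)\mid\X]=0$. In particular $f\in\cN$.

Apply Lemma \ref{key}(ii) to the single equation $E[g\mid\X]=0$, for which $\kappa_1=1$. It shows that $s-f$ is a limit of bounded functions $b$ with $E[gb\mid\X]=0$. These lie in $\cN$, so (\ref{bdd}) applies to $s-f$.

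To treat $f$, let $\omega_t=\max(1,tF)+tf\ge0$. Since $F$ is a function of $\X$, $E[g\mid\X]=0$ and $f\in\cN$, we have $E[g_j\omega_t\mid\Xj]=0$. Moreover $|\sqrt{\omega_t}-1|\le|\omega_t-1|\le2tF$, and at almost every point $\omega_t=1+tf$ for small $t$. By dominated convergence, the laws $(\omega_t/E\omega_t)P_0$ are differentiable in quadratic mean with score $f-Ef$. The path is regular because $E[F|g|^2]<\infty$. Hence $f-Ef\in\cT_0$, and so $s-Es\in\cT_0$.
\end{proof}

\begin{remark}
Assumption T with bounded conditional variances implies that the $\kappa_j$ are bounded (Section \ref{sec:T}). It is thus contained in the case $K=0$ of Assumption C. Theorem \ref{main} needs neither bounded nor invertible conditional variances. Of HP's Assumption SP, which postulates a parametrization with additive scores and nonsingular information, we keep only that the information is finite.
\end{remark}

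\section{Estimation beyond the GMM bound}\label{sec:sharp}

When (\ref{C}) fails, two moment functions of infinite variance can cancel and leave an estimating function of small variance that lies outside $\cH$.

\begin{theorem}\label{sharp}
Let $G:[1,\infty)\to(0,1]$ be nonincreasing, and let $\delta>0$.

(a) Suppose that $\int_1^\infty x^{-2}\log\{1/G(x)\}\,dx<\infty$. There is a model (\ref{model}) with $J=2$, $p_1=p_2=2$, $\Theta=(-1,1)$ and bounded residuals affine in $\theta$, and a law $P_0$ in it, with the following properties.
\begin{enumerate}
\item[(i)] The matrix $\Omega$ is nonsingular, the $V_j^{-1}$ and $\ell_j$ are bounded, and $P_0(\max_j\kappa_j\ell_j>x)\le G(x)$ for all large $x$.
\item[(ii)] For every list of instruments $\lim_kI^{(k)}_{\theta_0}\le\delta$, whereas $1/\delta\le I_{\theta_0}<\infty$.
\item[(iii)] The sample mean of a known function $m(Z)$ is unbiased for $\theta$ at every law of the model. At $P_0$ it is regular, with asymptotic variance at most $\delta$.
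\end{enumerate}

(b) Without any integral condition on $G$, there is such a model that satisfies (ii), (iii) and $P_0(\max_j\kappa_j>x)\le G(x)$ for all large $x$.
\end{theorem}

\begin{proof}
\emph{Step 1: the model.} We use a nondecreasing sequence $(c_n)_{n\ge0}$ and positive probabilities $(\pi_n)_{n\ge0}$, to be chosen in Step 5, such that
\begin{equation}\label{seq}
c_n\ge1,\qquad c_n=O(n^2),\qquad\sigma:=\sum_{n\ge0}\frac1{c_n}\le\frac\delta2,\qquad\pi_{n+1}\le\frac{\pi_n}{16}.
\end{equation}
The observation is $Z=(X^{(1)},X^{(2)},\varepsilon,\xi_1,\xi_2,\zeta)$. Here $X^{(1)}=\lceil N/2\rceil$ and $X^{(2)}=\lfloor N/2\rfloor$ for an integer $N\ge0$, while $\varepsilon\in\{-\sqrt2,0,\sqrt2\}$ and $\xi_1,\xi_2,\zeta\in\{-1,1\}$. The sample space $\mathcal{Z}$ is this countable set. Knowing $\X$ amounts to knowing $N$.

Under $P_0$ the variables $N,\varepsilon,\xi_1,\xi_2,\zeta$ are independent and $P_0(N=n)=\pi_n$. The three signs are uniform, and $\varepsilon$ has probabilities $1/4,1/2,1/4$. So $1,\varepsilon,\xi_1,\xi_2,\zeta$ are orthonormal given $N$.

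Let $j(n)=1$ for even $n$ and $j(n)=2$ for odd $n$. The atoms of $\sigma(\Xj)$ are the cells $C_n=\{n-1\le N\le n\}$ with $j(n)=j$. Put $e_n=\pi_n^{-1/2}\one\{N=n\}$, and read all terms with index $-1$ as zero. The following functions vanish outside $C_n$:
\begin{align*}
\phi_n&=\varepsilon\big(\sqrt{c_n}\,e_n-\sqrt{c_{n-1}}\,e_{n-1}\big)+c_n^{-1/2}\xi_{j(n)}(e_n+e_{n-1}),\\
\psi_n&=(2+\zeta)e_n^2-2e_{n-1}^2\quad(n\ge1),\qquad\psi_0=\zeta e_0^2.
\end{align*}
They satisfy $|\phi_n|\le3\sqrt{c_n/\pi_n}$ and $|\psi_n|\le3/\pi_n$. On $C_n$ define
\[
g_{j(n)}(Z,\theta)=\Big(\sqrt{\pi_n/c_n}\,\big(\phi_n-\theta\one\{N=n\}\big),\ \ \pi_n\psi_n\Big)'.
\]
These residuals are bounded and affine in $\theta$, and Assumption D holds. The restrictions (\ref{model}) read
\begin{equation}\label{ex}
E_P\phi_n=\theta P(N=n),\qquad E_P\psi_n=0,\qquad n\ge0.
\end{equation}
The law $P_0$ satisfies them with $\theta_0=0$.

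\emph{Step 2: the GMM information is small.} The function $S=\sqrt{c_N\pi_N}\,\xi_{j(N)}$ is bounded. It satisfies $E[S\mid N]=0$, $E[\phi_nS]=\pi_n$ and $E[\psi_nS]=0$. Hence $(1+tS)P_0$ is a regular path with $\theta_t=t$, and $I_{\theta_0}<\infty$.

Finite sums $f=\sum_n(x_n\phi_n+y_n\psi_n)$ are dense in $\cH$. The coefficient of $\varepsilon e_n$ in $f$ is $\sqrt{c_n}(x_n-x_{n+1})$. Since $x_n=0$ for large $n$,
\begin{align*}
|E[fS]|=\Big|\sum_n\pi_nx_n\Big|&\le\sum_n|x_n-x_{n+1}|\\
&\le\Big\{\sigma\sum_nc_n(x_n-x_{n+1})^2\Big\}^{1/2}\le\sqrt\sigma\,\|f\|.
\end{align*}
This is the classical energy inequality for a transient network with conductances $c_n$; see Lyons and Peres (2016). By (\ref{proj}), $\lim_kI^{(k)}_{\theta_0}\le\sigma$.

\emph{Step 3: an unbiased estimator.} Define
\[
m_n=\sum_{i=0}^nc_i^{-1/2}\xi_{j(i)}(e_i+e_{i-1}),\qquad m=\lim_{n\to\infty}m_n.
\]
At each point at most two terms are nonzero. The terms are centered and orthogonal under $P_0$, so $m_n\to m$ in $L^2$ and $\|m\|^2\le2\sigma$.

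Let $(P,\theta)$ satisfy (\ref{ex}). Since $2+\zeta\ge1$, the second restriction gives $E_Pe_n^2\le2E_Pe_{n-1}^2$ for $n\ge1$. Since $e_n=\sqrt{\pi_n}\,e_n^2$, (\ref{seq}) then gives $E_Pe_n\le\frac12E_Pe_{n-1}$. Therefore $\sqrt{c_n}\,E_Pe_n\to0$, and
\begin{equation}\label{tail}
E_P|m-m_n|\le3c_n^{-1/2}E_Pe_n.
\end{equation}
The sum of the $\phi_i$ telescopes:
\[
\sum_{i=0}^n\phi_i=m_n+\sqrt{c_n}\,\varepsilon e_n.
\]
Taking expectations under $P$ and letting $n\to\infty$ yields $E_Pm=\theta$.

\emph{Step 4: regularity.} The function $m$ is unbounded, so regularity does not follow from unbiasedness alone. Take any path in the model that is differentiable in quadratic mean, with score $s$ and $\theta_t=tu+o(t)$. Write $E_t$ for $E_{P_t}$. The Hellinger distance from $P_t$ to $P_0$ is $O(t)$. So there is a constant $C$ such that, for all small $t$ and all bounded $f$,
\[
E_tf^2\le2Ef^2+Ct^2\sup f^2.
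\]
Let $t_n=\sqrt{\pi_n}$. Since $|e_n|\le1/t_n$ and $|m_n|\le2/t_n$, both $E_{t_n}e_n^2$ and $E_{t_n}m_n^2$ are bounded. In particular $E_{t_n}e_n=t_nE_{t_n}e_n^2=O(t_n)$. As $c_n\to\infty$, Step 3 and (\ref{tail}) give
\[
\theta_{t_n}=E_{t_n}m=E_{t_n}m_n+o(t_n).
\]
Lemma \ref{diff} in the Appendix, applied to $m_n$, now yields $u=E[ms]$.

By linearity $u^2\le2\sigma\|s\|^2$ on $\cL$, so $I_{\theta_0}\ge1/(2\sigma)\ge1/\delta$. By Le Cam's third lemma, the identity $u=E[ms]$ also shows that the sample mean of $m$ is regular, with limit law $N(0,\|m\|^2)$. This proves (ii) and (iii).

\emph{Step 5: the collinearity index.} On $\{N=n\}$, the four residuals are nonzero multiples of $\phi_n,\psi_n,\phi_{n+1},\psi_{n+1}$. The variable $\xi_{j(n)}$ appears only in the first, $\zeta$ only in the second, and $\xi_{j(n+1)}$ only in the third. The fourth is a nonzero constant. Hence $\Omega$ is nonsingular.

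For the same reason, regressing $f=x\phi_n+y\psi_n$ on the other equation, given $N=n$, leaves its terms in $\xi_{j(n)}$ and $\zeta$ intact. These terms have second moment $x^2/c_n+y^2/\pi_n$. On the other hand,
\[
E[\phi_n\psi_n]=0,\qquad c_n\le E\phi_n^2\le4c_n,\qquad1/\pi_n\le E\psi_n^2\le6/\pi_n.
\]
So $Ef^2\le9c_n^2(x^2/c_n+y^2/\pi_n)$, which gives $\kappa_{j(n)}\le3c_n$ on $C_n$. Thus
\begin{equation}\label{kap}
\max_j\kappa_j\le3c_{N+1}.
\end{equation}

For (a), take $\pi_n=15\cdot16^{-n-1}$, so that $P_0(N\ge n)=16^{-n}$ and $P_0(C_n)\le17\pi_n$. The bounds above show that the eigenvalues of $V_j$ are at least $1/17$ and that $|\bar g_j|^2\le18\cdot17$. Hence the $\ell_j$ are bounded, and $\max_j\kappa_j\ell_j\le Lc_{N+1}$ for an absolute constant $L\ge1$. For $B\ge1$ put
\[
\nu(y)=1+\Big\lceil\sqrt y+\log_{16}\frac1{G(Ly)}\Big\rceil,\qquad c_n=\inf\{y\ge B:\nu(y)>n\}.
\]
The sequence $c_n$ is nondecreasing, and $B\le c_n\le\max(B,n^2)$. Since $c_n<y$ implies $n<\nu(y)$,
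\[
\sigma=\int_B^\infty\#\{n:c_n<y\}\,\frac{dy}{y^2}\le\int_B^\infty\nu(y)\,\frac{dy}{y^2}.
\]
By the hypothesis on $G$, this is at most $\delta/2$ for large $B$, so (\ref{seq}) holds. For $y\ge B$, the event $c_{N+1}>y$ implies $N+1\ge\nu(y)$. Its probability is therefore at most $16^{1-\nu(y)}\le G(Ly)$. This proves (i).

For (b), take $c_n=B(n+1)^2$ with $B$ large. Let $\pi_n$ decrease so fast that (\ref{seq}) holds and $P_0(N\ge n)\le G(3c_{n+1})$ for all $n\ge1$. Given $x\ge3c_1$, let $n$ be the least integer with $3c_{n+1}>x$. By (\ref{kap}), $P_0(\max_j\kappa_j>x)\le P_0(N\ge n)\le G(x)$.
\end{proof}

Theorems \ref{main} and \ref{sharp}(a) together give an exact criterion.

\begin{corollary}
Let $G:[1,\infty)\to(0,1]$ be nonincreasing. Consider the models with $\Theta\subset\mathbb{R}^d$ that satisfy Assumption D, have finite information, and obey $P_0(K>x)\le G(x)$ for all large $x$. Formula (\ref{HP}) holds in all of them if and only if
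\[
\int_1^\infty\log\frac1{G(x)}\,\frac{dx}{x^2}=\infty.
\]
\end{corollary}

\begin{remark}
The tail $\exp(-x/\log x)$ is sufficient, while $\exp\{-x/(\log x)^{1+\eta}\}$ is not, for any $\eta>0$. In particular, finite moments of all orders for $K$ are not enough. Theorem \ref{sharp}(b) shows that the factors $\ell_j$ cannot be dropped from $K$. The criterion concerns what a tail bound can guarantee. An individual law may violate (\ref{C}) and still satisfy (\ref{HP}), as happens under Assumption EX.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{Random coefficients with feedback}\label{sec:panel}

Consider the two-period model $E[Y_j-\theta X_j\mid X_j]=0$, $j=1,2$, at the law
\[
Y_j=(\theta_0+\eta)X_j+\epsilon_j,\qquad X_2=X_1+\epsilon_1+\epsilon_3,
\]
where $X_1,\eta,\epsilon_1,\epsilon_2,\epsilon_3$ are independent standard normal variables. Given $X_j$, the residual $g_j$ is $N(0,1+X_j^2)$, so $\ell_j$ is constant.

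The difference $g_1-g_2$ is independent of $X_1$ and has variance $4$. Thus $R_1\le4$ and $\kappa_1^2\ge(1+X_1^2)/4$. Since $\kappa_1$ is unbounded, no rescaling of the two equations satisfies Assumption T with bounded conditional variances.

Given $\X$, the vector $g$ is Gaussian with covariance at least $\mathrm{diag}(1/2,1)$. Hence $\kappa_j^2\le2(1+X_j^2)$, and Assumption C holds. Assumption D is immediate. Shifting each $Y_j$ by $tX_j$ gives a regular path with $\theta_t=\theta_0+t$, so the information is finite. Theorem \ref{main} yields (\ref{HP}).

\subsection{Models with unknown functions}

Let $\theta=(\beta,h)$, where $\beta\in\mathbb{R}^d$ and $h$ is an unknown function, and write $u=(b,v)$. The informations on $\beta$ in the conditional model and in the first $k$ moments are
\[
\widetilde I(b)=\inf_vI(b,v),\qquad\widetilde I^{(k)}(b)=\inf_vI^{(k)}(b,v).
\]
HP conjecture in their Remark 2 that, under further unspecified assumptions, $\widetilde I=\lim_k\widetilde I^{(k)}$. The limit and the infimum have to be taken in the opposite order.

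\begin{proposition}
(a) Under the assumptions of Theorem \ref{main},
\[
\widetilde I(b)=\inf_{v:\,I(b,v)<\infty}\ \lim_{k\to\infty}I^{(k)}(b,v).
\]
(b) There is a partially linear regression with standard Gaussian errors, and a complete list of instruments built as in HP, for which $\widetilde I(1)>0$ and $\widetilde I^{(k)}(1)=0$ for every $k$.
\end{proposition}

\begin{proof}
Part (a) follows by taking the infimum in Theorem \ref{main}.

For (b), let $W$ be uniform on $[0,1]$, let $U\in\{0,1\}$ satisfy $P_0(U=1\mid W)=e^W/3$, and let $Y\sim N(0,1)$ be independent of $(U,W)$. The model is
\[
E_P[Y-\beta U-h(W)\mid U,W]=0,\qquad h\in C[0,1],
\]
with $\beta_0=0$ and $h_0=0$. Shifting $Y$ by $t\{bU+v(W)\}$ gives a regular path with score $\{bU+v(W)\}Y\in\cH$. Hence $I(b,v)=E\{bU+v(W)\}^2$, and $\widetilde I(1)=E\,\mathrm{Var}(U\mid W)>0$.

HP obtain instruments as the conditional expectations, given $(U,W)$, of a family with dense span in $L^2$. The monomials in $(Y,U,W)$ form such a family. Any finite number of the resulting instruments spans a finite-dimensional space $\mathcal{A}$ of functions $a=A_0(W)+UA_1(W)$, with $A_0$ and $A_1$ polynomials.

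Suppose that $a\in\mathcal{A}$ and $E[a\,v(W)]=0$ for all polynomials $v$. Then $A_0(w)+A_1(w)e^w/3=0$ on $[0,1]$. As $e^w$ is not a rational function, $a=0$. The functionals $a\mapsto E[a\,v(W)]$ therefore exhaust the dual of $\mathcal{A}$. So some polynomial $v$ satisfies $E[a\{U+v(W)\}]=0$ for all $a\in\mathcal{A}$, which means $I^{(k)}(1,v)=0$.
\end{proof}

In this example $P_0$ satisfies the $k$ moment equations at $(\beta,\beta v)$ for every $\beta$. The finite models do not even identify $\beta$.

\section{Appendix}

\subsection{Additional proofs}

The proof of Lemma \ref{key} rests on two estimates. For an instrument $a_j$ write $\alpha_j=|V_j^{1/2}a_j|$, so that $E[(a_j'g_j)^2\mid\Xj]=\alpha_j^2$.

\begin{lemma}\label{sep}
Suppose that all $\kappa_j$ are finite a.s. There are functions $\tau_j(\Xj)\in(0,1]$ such that, for all instruments $a_1,\dots,a_J$ and $m=\sum_ja_j'g_j$,
\[
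\|\alpha_j/\kappa_j\|\le\|m\|,\qquad E[\tau_j\alpha_j]\le E|m|.
\]
\end{lemma}

\begin{proof}
We have $E[m^2\mid\X]\ge a_j'\Lambda_ja_j$. Conditioning on $\Xj$ gives $E[m^2\mid\Xj]\ge a_j'R_ja_j\ge\alpha_j^2/\kappa_j^2$, which proves the first inequality.

For the second, fix regular conditional distributions. Two seminorms on a finite-dimensional space with the same null space are equivalent. For the random seminorms below, the best constant is measurable, being an infimum of ratios over rational vectors.

The seminorms $c\mapsto E[|c'g|\mid\X]$ and $c\mapsto(c'\Omega c)^{1/2}$ have the same null space. So there is $\tau(\X)\in(0,1]$, not depending on the instruments, with
\[
E[|m|\mid\X]\ge\tau\,(a_j'\Lambda_ja_j)^{1/2}.
\]
The seminorm $b\mapsto E[\tau(b'\Lambda_jb)^{1/2}\mid\Xj]$ vanishes exactly when $b'R_jb=0$. Since $\kappa_j<\infty$, this is equivalent to $b'V_jb=0$. The seminorm is therefore at least $\tau_j|V_j^{1/2}b|$ for some $\tau_j(\Xj)\in(0,1]$. Put $b=a_j$ and take expectations.
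\end{proof}

\begin{lemma}\label{trunc}
Let $s\in\cN$ and $s_n=s\one\{|s|\le2^n\}$. Put $\Delta_{jn}=E[\bar g_js_n\mid\Xj]$ and $M_j=E[s^2\mid\Xj]^{1/2}$. Then, almost surely on $\{\ell_j<\infty\}$,
\[
\sum_{n\ge1}|\Delta_{jn}|\le7\sqrt{p_j}\,\ell_jM_j.
\]
\end{lemma}

\begin{proof}
Work conditionally on $\Xj$ and drop the index $j$. We may assume $0<M<\infty$. Put $\gamma=|\bar g|$ and $y=|s|/M$, so that $E\gamma^2\le p$ and $Ey^2=1$.

Since $|\Delta_n|\le2^n\sqrt p$, the terms with $2^n\le M$ add up to at most $2\sqrt p\,M$.

For the other terms we use $E[\bar gs]=0$, which gives $|\Delta_n|\le E[\gamma|s|\one\{|s|>2^n\}]$. At most $1+2\log^+y$ integers $n$ satisfy $M<2^n<|s|$. So these terms add up to at most $M\,E[\gamma y(1+2\log^+y)]$. Next,
\[
\gamma y\log^+y\le2y\gamma\log^+\gamma+y^2.
\]
Indeed, if $y\le\gamma^2$ then $\log^+y\le2\log^+\gamma$. Otherwise $\gamma$ and $\log^+y$ are both at most $\sqrt y$. By Cauchy--Schwarz, $E[\gamma y]\le\sqrt p$ and $E[\gamma y\log^+y]\le2(\ell-1)+1$. The whole sum is thus at most $(3\sqrt p+4\ell)M$.
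\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
Condition (\ref{C}) forces $P_0(K>x)\to0$. So $K$ and all the $\kappa_j$ are finite a.s. For $n\ge1$ let
\[
\lambda_n=\min\{x\ge1:P_0(K>x)\le16^{-n}\}.
\]
By (\ref{C}),
\begin{equation}\label{div}
\sum_{n\ge1}\frac1{\lambda_n}=\int_1^\infty\#\{n:\lambda_n\le x\}\,\frac{dx}{x^2}
=\int_1^\infty\Big\lfloor\log_{16}\frac1{P_0(K>x)}\Big\rfloor\frac{dx}{x^2}=\infty.
\end{equation}

(i) By Lemma \ref{sep}, each $\one\{\kappa_j\le\kappa_0\}a_j'g_j$ is in $L^2$, hence in $\cH$. After subtracting these terms from $m$, we may assume $a_j=0$ on $\{\kappa_j\le\kappa_0\}$. Then $K_j=\kappa_j\ell_j<\infty$ a.s.\ on $\{a_j\ne0\}$. Below, products containing $\alpha_j$ are zero outside this set.

Fix $s\in\cN$, with the notation of Lemma \ref{trunc}. We must show that $E[ms]=0$. Put
\[
m^{(n)}=\sum_j\one\{K_j\le\lambda_n\}\,a_j'g_j.
\]
By Lemma \ref{sep}, each summand has norm at most $\lambda_n\|m\|$. The difference $m-m^{(n)}$ therefore has norm at most $(J+1)\lambda_n\|m\|$. It vanishes outside $\{K>\lambda_n\}$, an event of probability at most $16^{-n}$. As $|s_n|\le2^n$, Cauchy--Schwarz gives
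\[
|E[(m-m^{(n)})s_n]|\le(J+1)\lambda_n\|m\|\,2^{-n}.
\]
Conditioning the $j$th summand of $m^{(n)}s_n$ on $\Xj$ gives
\[
|E[m^{(n)}s_n]|\le\sum_jE\big[\one\{K_j\le\lambda_n\}\alpha_j|\Delta_{jn}|\big]
\le\lambda_n\sum_jE\Big[\frac{\alpha_j}{\kappa_j}\,\frac{|\Delta_{jn}|}{\ell_j}\Big].
\]
Add the two bounds, divide by $\lambda_n$ and sum over $n$. By Lemmas \ref{sep} and \ref{trunc}, and since $\|M_j\|=\|s\|$,
\[
\sum_{n\ge1}\frac{|E[ms_n]|}{\lambda_n}\le(J+1)\|m\|+7\sum_j\sqrt{p_j}\,\|m\|\,\|s\|<\infty.
\]
But $E[ms_n]\to E[ms]$. In view of (\ref{div}), this limit is zero. Hence $m\in\cN^\perp=\cH$.

(ii) Let $m\in L^2$ be orthogonal to $\cN\cap L^\infty$. It suffices to show that $m\in\cH$. The sums $\sum_ja_j'g_j$ with bounded instruments form a subspace of $L^1$, whose annihilator in $L^\infty$ is $\cN\cap L^\infty$. By the Hahn--Banach theorem, $m$ is the $L^1$ limit of a sequence of such sums $\sum_ja_{j,n}'g_j$.

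Apply the second inequality of Lemma \ref{sep} to their differences. It shows that $V_j^{1/2}a_{j,n}$ is Cauchy in $L^1(\tau_j\,dP_0)$. Along a subsequence it converges a.s., for every $j$, to some $b_j(\Xj)$. Then $a_{j,n}'g_j\to b_j'\bar g_j$ a.s. So $m=\sum_ja_j'g_j$ with $a_j=(V_j^-)^{1/2}b_j$, and part (i) gives $m\in\cH$.
\end{proof}

The last lemma is a form of the usual rule for differentiating expectations; compare Ibragimov and Has'minskii (1981, Section I.7).

\begin{lemma}\label{diff}
Let $P_t$ be differentiable in quadratic mean at $P_0$ with score $s$, and let $t_n\downarrow0$. If $f_n\to f$ in $L^2$ and $\sup_nE_{P_{t_n}}f_n^2<\infty$, then
\[
(E_{P_{t_n}}f_n-Ef_n)/t_n\to E[fs].
\]
\end{lemma}

\begin{proof}
Let $r_n$ and $r$ be the root densities of $P_{t_n}$ and $P_0$ with respect to a common dominating probability $\mu$. The quotient equals $\int f_n(r_n+r)\,t_n^{-1}(r_n-r)\,d\mu$. The sequence $f_n(r_n+r)$ is bounded in $L^2(\mu)$. We may therefore replace $t_n^{-1}(r_n-r)$ by its $L^2(\mu)$ limit $sr/2$. On $\{r>0\}$, the sequence $f_n(r_n+r)$ converges to $2fr$ in measure, hence weakly in $L^2(\mu)$. The claim follows.
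\end{proof}

\subsection{Assumptions}\label{sec:ass}

\begin{description}
\item[Assumption D.] As $\theta\to\theta_0$, $g(Z,\theta)\to g$ in $L^2$. There are bounded linear maps $D_j$, with values in the integrable $\mathbb{R}^{p_j}$-valued functions of $\Xj$, such that
\[
E\big|E[g_j(Z,\theta)\mid\Xj]-D_j(\theta-\theta_0)\big|=o(\|\theta-\theta_0\|_\Theta),
\]
where $\|\cdot\|_\Theta$ is the norm of the parameter space.
\item[Assumption C.] Condition (\ref{C}) holds for some constant $\kappa_0\ge1$.
\item[Assumption EX.] Under $P_0$, $E[g\mid\X]=0$, $E|g|^4<\infty$, and $E[(g'\Omega^-g)^2\mid\X]$ is bounded.
\end{description}

Assumption D allows discontinuous residuals, as in quantile regression. Assumption EX concerns the true law only and is not added to the model. It covers residuals with finite fourth moments that are $N(0,\Omega)$ given $\X$, even when $\Omega$ is singular everywhere.

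To obtain (\ref{score}), take a regular path and a bounded instrument $a_j$. Apply Lemma \ref{diff} to $f_n=a_j'g_j(Z,\theta_{t_n})$. We have $E_{P_{t_n}}f_n=0$, and $Ef_n/t_n\to E[a_j'D_ju]$ by Assumption D. Hence $E[a_j'g_js]=-E[a_j'D_ju]$. Since $a_j$ is arbitrary, (\ref{score}) holds for the path, and by linearity on all of $\cL$.

This is the only use that Theorem \ref{main} makes of Assumption D. One may instead take (\ref{score}) as given, as HP do when they differentiate under the integral sign.

\subsection{Comparison with Assumption T}\label{sec:T}

HP state Assumption T for $J=2$. In our notation it asks for a set $A$ on which $g$ is bounded and for which the following matrices have bounded inverses: $E[g_jg_j'\one_A\mid\X]$, and the matrices $R_j^A$ obtained by replacing $g$ with $g\one_A$ in the definition of $R_j$. The Cauchy--Schwarz step of their proof also needs the $V_j$ to be bounded, a condition that they list after Assumption SP.

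Since $\Omega\ge E[gg'\one_A\mid\X]$, we have $R_j\ge R_j^A$. So Assumption T with bounded $V_j$ makes the $\kappa_j$ bounded, and Assumption C holds with $K=0$.

Assumption T without the variance bound does not imply (\ref{HP}). Take the model of Theorem \ref{sharp}(a) with $\delta<1$, and multiply the first component of $g_{j(n)}$ on $C_n$ by $c_n$. By Step 3, every law satisfying (\ref{ex}) has $P(N=n)\le8^{-n}$. The new residuals therefore have uniformly bounded second moments, and the model, the regular paths and $\cH$ are unchanged.

Let $A=\{\varepsilon=0\}$. On $A\cap\{N=n\}$ the four residuals become
\[
\xi_{j(n)},\qquad2+\zeta\ \ (\zeta\text{ if }n=0),\qquad\xi_{j(n+1)}/4,\qquad-1/8.
\]
So $g\one_A$ is bounded, and $E[gg'\one_A\mid\X]$ takes finitely many values, all positive definite. Assumption T holds, while the two sides of (\ref{HP}) differ by a factor of at least $\delta^{-2}$.

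\section*{References}
\begin{small}
\begin{description}
\item Ackerberg, D., Chen, X., Hahn, J. and Liao, Z. (2014). Asymptotic efficiency of semiparametric two-step GMM. \emph{Review of Economic Studies} 81, 919--943.
\item Ai, C. and Chen, X. (2012). The semiparametric efficiency bound for models of sequential moment restrictions containing unknown functions. \emph{Journal of Econometrics} 170, 442--457.
\item Arga\~naraz, F. and Escanciano, J. C. (2024). Machine learning debiasing with conditional moment restrictions: an application to LATE. arXiv:2410.23785.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics} 34, 305--334.
\item Chamberlain, G. (1992). Comment: sequential moment restrictions in panel data. \emph{Journal of Business and Economic Statistics} 10, 20--26.
\item Chen, X. and Santos, A. (2018). Overidentification in regular models. \emph{Econometrica} 86, 1771--1817.
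\item Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50, 1029--1054.
\item Hristache, M. and Patilea, V. (2011). Semiparametric efficiency bounds for seemingly unrelated conditional moment restrictions. arXiv:1111.6428.
\item Hristache, M. and Patilea, V. (2016). Semiparametric efficiency bounds for conditional moment restriction models with different conditioning variables. \emph{Econometric Theory} 32, 917--946.
\item Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.
\item Kauhanen, J., Koskela, P., Mal\'y, J., Onninen, J. and Zhong, X. (2003). Mappings of finite distortion: sharp Orlicz-conditions. \emph{Revista Matem\'atica Iberoamericana} 19, 857--872.
\item Lyons, R. and Peres, Y. (2016). \emph{Probability on Trees and Networks}. Cambridge University Press.
\item Newey, W. K. (2004). Efficient semiparametric estimation via moment restrictions. \emph{Econometrica} 72, 1877--1897.
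\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Zhikov, V. V. (1998). Weighted Sobolev spaces. \emph{Matematicheskii Sbornik} 189(8), 27--58.
\item Zhikov, V. V. and Surnachev, M. D. (2016). On density of smooth functions in weighted Sobolev spaces with variable exponents. \emph{St.\ Petersburg Mathematical Journal} 27, 415--436.
\end{description}
\end{small}

\end{document}
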